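# Undetectable Poisoning Attacks and the Exact Limits of Defense in High-Dimensional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who adds a small fraction of points to a training set can defeat the data sanitization defenses in common use. Does this reflect weak defenses, or a limit on all of them? We answer this for high-dimensional Gaussian classification with arbitrary signal and noise covariances. We give a closed formula for the test error when attacker and defender both play optimally, accurate to nearly first order in the poisoned fraction. The optimal attack is perfectly undetectable: the poisoned training set has exactly the distribution of a clean one. The optimal defense is data sanitization applied to groups of points. When the effective dimension far exceeds the sample size $n$, we show that the critical poisoned share of the training set is exactly $n\|\mu\|^2/\operatorname{tr}\Sigma$, for shares up to 29%. Here $\pm\mu$ are the class means and $\Sigma$ is the noise covariance. A polynomial-time filter attains this threshold, and for orthogonally equivariant linear defenses it holds beyond Gaussian data. A vanishing fraction of poison can drive every defense from near-perfect accuracy to chance, but only if the attacker sees the training data.

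## 1 Introduction

A system that learns from outside data can be attacked through that data. Koh, Steinhardt and Liang (2018) showed that 3% poisoned data can raise the test error of a spam classifier from 3% to 24%, even when the defender first removes anomalous points with any of five standard detectors. The same attacks did much less damage on two image datasets.

Their study leaves the cause open. A sixth detector might stop these attacks, or the text datasets might be impossible to defend. Koh et al. asked what makes a dataset attackable, and suggested high dimension and poor separation. They doubted that better outlier detectors would suffice, and they asked whether a little trusted data would. These questions concern all defenses at once, so the study of particular learners cannot settle them.

In this paper, we solve the game between attacker and defender in the standard Gaussian model of classification. Suppose that feature $j$ has signal-to-noise ratio $\tau_j$, and that the attacker adds $\epsilon n$ points to $n$ clean ones. Let $q_j=n\tau_j/(1+n\tau_j)$, and let $\Phi$ be the standard normal distribution function. Up to lower-order terms, the test error under optimal play is $\Phi(-m(\epsilon))$, where

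$$m(\epsilon)^2=\sum_j\tau_j\Big(\sqrt{q_j}-\sqrt\epsilon\,(1-q_j)\Big)_+^2. \tag{1}$$

Thus poisoning soft-thresholds the features. The proof uses two ideas.

1. **The attacker chooses a coupling.** Given the clean data, the defender is uncertain about the true parameter and about what further clean points would look like. The attacker supplies further points with exactly the right distribution, but correlates them with the true parameter in the wrong direction (Section 3).

2. **The defender tests groups.** It keeps a subset in which no small group of points moves the centroid more than a clean group could. With the right weights on the features, this limits every attack to the damage done by the coupling (Section 4).

The solution has several consequences.

1. **Attackability is a property of the task.** A task is fragile when its accuracy comes from many features with $n\tau_j\lesssim\epsilon$. No defense protects those features.
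2. **There is a sharp critical rate.** In high dimensions, the critical poisoned share is $n\|\mu\|^2/\operatorname{tr}\Sigma$. This makes the suggestion of Koh et al. quantitative.
3. **Public trusted data does not rescue the rest.** Above the critical rate, the defender may as well discard all untrusted data.
4. **Secret training data does help.** An attacker who knows everything except the clean sample has a negligible effect, on the same tasks where an informed attacker forces chance accuracy.

## 2 Problem Setting

### 2.1 General setting

A clean example has a uniform label $y\in\{-1,+1\}$ and features $x\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$. The class mean is drawn once from $\mathcal N(0,\Gamma)$. Both players know the positive definite matrices $\Sigma$ and $\Gamma$. After a linear change of coordinates, $\Sigma=I$ and $\Gamma=\operatorname{diag}(\tau_1,\dots,\tau_d)$. We work with the *signed points* $z=yx=\mu+g$, where $g\sim\mathcal N(0,I)$ is independent of $y$.

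> **Attacker.** Sees $\mu$ and a clean set $\mathcal D_c$ of $n$ examples. Knows the defense, but not its random coins. Outputs a set $\mathcal D_p$ of $k=\epsilon n\ge1$ labeled points.
>
> **Defender.** Sees the $N=n+k$ points in random order. Outputs any classifier, linear or not.

Let $\mathrm{err}^*$ be the infimum over defenses of the supremum over attacks of the expected 0-1 error on a fresh clean example.

**Notation.** Products, powers and minima of vectors are coordinatewise, and $C$ denotes an absolute constant that may change between uses. We write

$$r_j^2=\tau_j(1-q_j)=q_j/n,\qquad m=m(\epsilon),\qquad m_0=m(0),\qquad \tau_*=\max_j\tau_j,\qquad \ell=\log(e/\epsilon).$$

Here $r_j^2$ is the posterior variance of $\mu_j$ given $\mathcal D_c$, and $m_0$ is the margin attainable without poison. Finite-size effects are measured by

$$\delta=(1+m_0)\sqrt{\tau_*}+\frac{(1+m_0)^2}{\epsilon\sqrt n}.$$

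For bounded $m_0$, this vanishes when each feature is individually weak and $\epsilon\gg n^{-1/2}$.

### 2.2 The value of the game

**Theorem 1 (Test error under optimal play).** *For all $n,d,\tau_1,\dots,\tau_d$ and $\epsilon\le1/4$,*

$$\big|\mathrm{err}^*-\Phi(-m(\epsilon))\big|\le C\big(\epsilon\sqrt\ell+\epsilon m_0+\delta\big).$$

The theorem follows from Theorems 2 and 4 below.

**Remark.** If $n\tau_j=s$ for all $j$, then $m(\epsilon)=m_0\big(1-\sqrt{\epsilon/(s(1+s))}\big)_+$. When $d$ is proportional to $n$, the price of poisoning is therefore of order $\sqrt\epsilon$, and Theorem 1 gives its exact coefficient.

When $d\gg n$, a vanishing $\epsilon$ has a constant effect. Fix $b,c>0$ and take $d\sim n^{3/2}$, $\tau_j=bn^{-5/4}$ and $\epsilon\sim cbn^{-1/4}$. Then $m_0\to b$ and

$$\mathrm{err}^*\to\Phi\big(-b(1-\sqrt c)_+\big). \tag{2}$$

At $c=1$ the limit is $1/2$, however small the clean error $\Phi(-b)$ is.

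## 3 Attacks

### 3.1 The coupling attack

The attack treats the features independently, so we drop the index $j$. Let $X$ be the sum of the $n$ clean signed values. The posterior mean of $\mu$ is $r^2X$, and the attacker knows its standardized error $W=(\mu-r^2X)/r$. Put $w^2=k+k^2r^2$, and draw fresh standard normals $W',h_1,\dots,h_k$.

1. Set $\rho=\min\{1,\ n\tau w/(kr)\}$ and $\xi=-\rho W+\sqrt{1-\rho^2}\,W'$.
2. Set $Y=kr^2X+w\xi$.
3. Give the $i$-th poisoned signed point the value $Y/k+h_i-\bar h$, where $\bar h$ is the mean of the $h_i$.

Each resulting signed point $z$ is submitted as $(yz,y)$ with an independent uniform label $y$. The attack runs in linear time and does not depend on the defense.

**Theorem 2 (One undetectable attack works against every defense).** *Let $\epsilon\le1$. Under the coupling attack, the defender's input has exactly the distribution of $N$ clean examples. Every defense has expected test error at least $\Phi(-\tilde m)-C\delta$, where*

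$$\tilde m^2=\frac1{1+\epsilon}\sum_j\tau_j\Big(\sqrt{q_j(1+\epsilon q_j)}-\sqrt\epsilon\,(1-q_j)\Big)_+^2 .$$

*The $j$-th term vanishes exactly when $n\tau_j\le\epsilon/(1+\epsilon)$. Moreover, $\tilde m\le m+\epsilon m_0/2$.*

The distribution in the first claim includes the draw of $\mu$, which the defender does not see. No test available to the defender can tell that an attack took place.

The proof is in Appendix A. In outline, undetectability makes the positions of the poison independent of everything the defender sees. We can then write down the posterior of $\mu$, and a second-moment argument shows that only its mean is useful for classification.

**Corollary 1 (Discrete features and trusted data).**

*(a) The undetectability and the error bound of Theorem 2 persist if all inputs are observed through a fixed measurable map $\varphi$, such as rounding to non-negative integers, and poisoned inputs must lie in the range of $\varphi$.*

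*(b) Suppose that $n\tau_*\le\epsilon/(1+\epsilon)$. Give the defender any number of additional clean examples, marked as trusted and visible to the attacker. There is an attack under which no defense improves by more than $C\delta$ on the error attainable from the trusted examples alone.*

### 3.2 The reflection attack

A second attack needs no distributional model. Call a defense that returns a linear classifier $\theta$ *equivariant* if applying an orthogonal map $Q$ to all its inputs changes its output, in distribution, to $Q\theta$. On unconstrained inputs, this covers each of the five defenses of Koh et al. followed by $\ell_2$-regularized training.

The attacker draws $k$ fresh clean points and applies to them a reflection that fixes $\mathcal D_c$. The defender then sees an isometric copy of a clean dataset.

**Theorem 3 (A distribution-free attack).** *Let $(x,y)$ have any distribution with mean signed point $\mu=\mathbb E[yx]$, and let $N<d$. Let the rows $z_i$ of $Z$ be $N$ independent signed points. Let $\mathcal A$ be the event that, for every set $S$ of $k$ indices,*

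$$\sum_{i\notin S}\langle z_i,\mu\rangle^2+\epsilon^{-2}\sum_{i\in S}\langle z_i,\mu\rangle^2<\|\mu\|^2\lambda_{\min}(ZZ^\top).$$

*An attacker who knows the distribution has a single attack under which every equivariant defense satisfies $\mathbb E\,c(y\langle\theta,x\rangle)\ge c(0)\Pr(\mathcal A)$ for every convex loss $c\ge0$.*

When $\mathcal A$ is likely, the expected hinge or logistic test loss is essentially no better than that of $\theta=0$. The proof is in Appendix A.

## 4 Defenses

Our first two defenses select a subset $T$ of the data, compute its signed centroid $\bar z_T$, and set

$$\theta=a\bar z_T,\qquad a_j=\sqrt{q_j}\Big(\sqrt{q_j}-\sqrt\epsilon(1-q_j)\Big)_+ .$$

They predict $\operatorname{sign}(\langle\theta,x\rangle+\zeta)$ with an independent offset $\zeta\sim\mathcal N(0,(m^2-\|\theta\|^2)_+)$. The offset guards against an unusually short $\theta$.

A *contrast* of *scale* $\sigma$ is a vector $\Delta=\sum_iu_iz_i$ with $\sum_iu_i=0$ and $\|u\|=\sigma$. On clean data, a fixed contrast is $\mathcal N(0,\sigma^2I)$ and is independent of $\mu$ and of the clean centroid. The effect $\bar z_T-\bar z_{T\setminus P}$ of a group $P$ on the centroid is a contrast with $\sigma^2=1/|T\setminus P|-1/|T|$. For a weight vector $D\ge0$, write

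$$\|\Delta\|_D^2=\sum_jD_j\Delta_j^2,\qquad \eta_L(D)=\sqrt L\,\|D\|_2+L\|D\|_\infty .$$

### 4.1 The group defense

Let $L=2k\ell$ and $\sigma^2=1/(n-k)-1/n$. Call a set $T$ of $n$ points *regular* if, for every $P\subset T$ of size $k$, the contrast $\Delta=\bar z_T-\bar z_{T\setminus P}$ passes two tests.

- **Group L2 test:** $\|\Delta\|_D^2\le\sigma^2(\|D\|_1+2\eta_L(D))$ for $D=\min(ar,m/\sqrt L)$ and for $D=aq$.
- **Group slab test:** $|\langle\Delta,aq\bar z_T\rangle|\le\sigma\sqrt{2L}\,\|aq\bar z_T\|$.

The defense searches for the regular set that minimizes $\|a\bar z_T\|$. If there is none, or if $m<\sigma\sqrt L$, it returns a constant classifier.

### 4.2 The Gram filter

The search above takes exponential time. The following filter takes polynomial time. Let $Z_T$ have the signed points of $T$ as rows, let $H_T$ be the projection onto zero-sum vectors, and put

$$E_D(T)=H_T\big(Z_T\operatorname{diag}(D)Z_T^\top-\|D\|_1I\big)H_T .$$

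Start with all $N$ points in $T$, and repeat while fewer than $n/4$ points have been deleted:

1. Stop if $\|E_D(T)\|\le64\eta_n(D)$ for both $D=\min(a\sqrt\tau,m/\sqrt n)$ and $D=a^2$.
2. Otherwise, take a violating $D$ and a unit eigenvector $u$ of $E_D(T)$ whose eigenvalue has largest modulus. Delete one point, choosing point $i$ with probability $u_i^2$.

**Theorem 4 (Sanitization is optimal).** *Let $\epsilon\le1/4$. Against every attack, the expected test error is at most*

- *$\Phi(-m)+C(\epsilon\sqrt\ell+\epsilon m_0+\sqrt{\tau_*})$ for the group defense, and*
- *$\Phi(-m)+C(\sqrt\epsilon\,(1+m_0)+\sqrt{\tau_*})$ for the Gram filter.*

In particular, the Gram filter attains the whole curve (2). The proof is in Appendix B. The slab test forces the poison to act only through the part of $\mu$ that the clean data leaves undetermined. The L2 test then bounds this action by an inequality that the coupling attack makes nearly tight.

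### 4.3 The critical poisoning rate

For constant $\epsilon$ we can locate the transition exactly, without Gaussian data or a known covariance. Consider a sequence of tasks with $z=\mu+g$, where $g$ has mean zero and covariance $\Sigma$. Put $t=\operatorname{tr}\Sigma$.

**Assumption H.** We have $n\|\Sigma\|/t\to0$. There are a constant $s>0$ and a sequence $\eta\to0$ such that, with probability tending to one, the Gram matrix of $\sqrt n\mu,g_1,\dots,g_N$, divided by $t$, is within $\eta$ of $\operatorname{diag}(s,1,\dots,1)$ in operator norm.

Thus $s=\lim n\|\mu\|^2/\operatorname{tr}\Sigma$. Given this limit and $n\|\Sigma\|/t\to0$, the assumption holds whenever $\Sigma^{-1/2}g$ has independent, uniformly sub-Gaussian coordinates (Appendix C).

**Theorem 5 (The critical poisoned share is $s$).** *Suppose that Assumption H holds and that $k/n\to\epsilon\in(0,\sqrt2-1]$.*

*(a) If $\epsilon/(1+\epsilon)<s$, a polynomial-time equivariant defense that knows only $\epsilon,s,t,\eta$ has expected test error and hinge loss tending to $0$ against every attack.*

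*(b) If $\epsilon/(1+\epsilon)>s$, the reflection attack forces expected hinge loss at least $1-o(1)$ on every equivariant defense.*

*(c) If $\epsilon/(1+\epsilon)>s$ in the model of Section 2, with $\tau_j=s/n$ and $n\ll d\ll n^{3/2}$, the coupling attack forces expected test error at least $1/2-o(1)$ on every defense.*

The proof is in Appendix C. The key to the exact constant is a filter that deletes asymptotically at most one clean point per poisoned point. For $\epsilon\le\sqrt2-1$, that exchange never benefits the attacker.

## 5 Attackers with Incomplete Information

Both of our attacks read the clean training set. In the model of Section 2, call an attack *oblivious* if $\mathcal D_p$ is independent of $\mathcal D_c$ given $\mu$. Such an attacker still knows the data distribution and the defense, and can coordinate its points freely.

**Theorem 6 (Hiding the training set removes the effect).** *Let $\epsilon\le1/4$ and $m_0\ge1$. There is a defense, using exhaustive search, whose expected test error against every oblivious attack is at most*

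$$\Phi(-m_0)+C\big(\epsilon\sqrt\ell+\epsilon m_0+\sqrt{\tau_*}\big).$$

Take $b\ge1$ and $c=1$ in example (2). An informed attacker forces error $1/2$, while an oblivious attacker with the same budget can be held to the clean error $\Phi(-b)$. The reason is that an oblivious group cannot point against $\mu$ without also pointing against the clean centroid, which the defender can check. The proof is in Appendix D.

## 6 Related Work

### 6.1 Attacks

**Attacks on specific learners.** Steinhardt et al. (2017), Koh et al. (2018), Lu et al. (2023) and Suya et al. (2023) study indiscriminate poisoning of loss minimization. Hoang (2024) shows how dimension undermines particular robust gradient aggregators. Flynn et al. (2026) and Halder et al. (2026) derive high-dimensional asymptotics for given estimators under given attacks. Theorem 1 optimizes over both players.

**Attacks on all learners.** Blum et al. (2021) and Wang et al. (2022) prove limits for attacks aimed at a chosen test point, and Blum et al. also use reflections. Our attacks degrade performance on the whole test distribution with one poisoned set. Schmidt et al. (2018) use the Gaussian model with a Gaussian prior to study test-time attacks.

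**Undetectability.** Exact equality of distributions is the notion of perfect security in steganography (Cachin, 1998). Smirnov (2024) studies when data-dependent perturbations of a random sample can be detected.

### 6.2 Defenses

**Robust estimation and classification.** Spectral filtering is due to Diakonikolas et al. (2016). The minimax rate for robust Gaussian mean estimation is $\sqrt{d/n}+\epsilon$ (Chen et al., 2018). That rate does not determine classification error when $n\ll d$, where classification is possible although estimation is not. The guarantees of Awasthi et al. (2014) and of Sever (Diakonikolas et al., 2019) use more samples than dimensions. Chatterji and Long (2021) show that max-margin classifiers tolerate label noise when $d\gg n\|\mu\|^2$. By Theorem 2, a vanishing fraction of inserted points defeats every defense at such signal strengths, provided $\delta\to0$.

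**Stability of the centroid.** Chen et al. (2026) recover the clean empirical mean to within $\tilde O(\epsilon+\sqrt{\epsilon d/n})$. Iverson et al. (2026) show that accurate mean estimators must be this sensitive. The upper bound already suggests the order of our threshold in the isotropic case. Sensitivity alone gives no lower bound on test error, since a displacement of that size in a random direction is essentially harmless. Theorem 2 shows that the displacement can be aimed against $\mu$, for all defenses at once.

**Robust testing.** The closest techniques come from robust mean testing (Narayanan, 2022; Canonne et al., 2023), where sample complexities are known up to logarithms. Our group tests are weighted versions of their conditions on subset sums. Canonne et al. also give an efficient filter for $n\le d$, and they exploit the near-orthogonality of oblivious poison to clean noise, as we do in Theorem 6. Our deletion rule follows that of Acharya et al. (2022) for corrupted graphs.

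**Oblivious attackers.** Deng et al. (2021) separate oblivious from informed poisoning for the Lasso and for empirical risk minimization. Blanc and Valiant (2025) show that the two are equivalent after a polynomial increase in sample size. Our separation concerns optimal test error at a fixed sample size.

## 7 Discussion

In the models studied here, the failure of data sanitization in high dimensions cannot be repaired by a different kind of defense. Sanitizing groups is already optimal, and the remaining damage comes from attacks that leave no statistical trace. We end with the limits of these results.

**Other distributions.** Theorem 1 assumes Gaussian noise, a Gaussian prior and known covariances. Outside that model, the matching lower bound of Theorem 5(b) covers only equivariant defenses and convex test losses. We have not tested whether (1) predicts behavior on text data.

**Remaining terms.** We do not determine the term of order $\epsilon$ in Theorem 1, or the critical rate for $\epsilon>\sqrt2-1$. When $d$ is proportional to $n$, we attain the exact $\sqrt\epsilon$ coefficient only by exhaustive search.

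**Partial secrecy.** Corollary 1 and Theorem 6 treat fully public and fully secret clean data. The value of a small secret trusted set remains open.

## References

- J. Acharya, A. Jain, G. Kamath, A. T. Suresh, H. Zhang. Robust estimation for random graphs. COLT, 2022.
- P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. STOC, 2014.
- G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC, 2025.
- A. Blum, S. Hanneke, J. Qian, H. Shao. Robust learning under clean-label attack. COLT, 2021.
- C. Cachin. An information-theoretic model for steganography. Information Hiding, 1998.
- C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. arXiv:2307.10273, 2023.
- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.
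- M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.
- S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. STOC, 2026.
- S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody, A. Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. NeurIPS, 2021.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, A. Stewart. Sever: a robust meta-algorithm for stochastic optimization. ICML, 2019.
- D. Flynn, H. Y. Goldhirsh, J. Keating, I. Seroussi. When stronger triggers backfire. arXiv:2605.22481, 2026.
- I. Halder, R. Dey, C. Pehlevan. A solvable theory of pre-training data poisoning. arXiv:2609.32288, 2026.
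- L.-N. Hoang. The poison of dimensionality. arXiv:2409.17328, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- V. Iverson, G. Kamath, A. Mouzakis, A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.
- P. W. Koh, J. Steinhardt, P. Liang. Stronger data poisoning attacks break data sanitization defenses. arXiv:1811.00741, 2018.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
- Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. ICML, 2023.
- S. Narayanan. Private high-dimensional hypothesis testing. COLT, 2022.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability, 2013.
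- L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. NeurIPS, 2018.
- G. Smirnov. Detecting adversarial attacks on random samples. arXiv:2408.06166, 2024.
- J. Steinhardt, P. W. Koh, P. Liang. Certified defenses for data poisoning attacks. NeurIPS, 2017.
- F. Suya, X. Zhang, Y. Tian, D. Evans. What distributions are robust to indiscriminate poisoning attacks for linear learners? NeurIPS, 2023.
- W. Wang, A. Levine, S. Feizi. Lethal dose conjecture on data poisoning. NeurIPS, 2022.

## Appendix A. Why does no defense stop the attacks?

### Proof of Theorem 2

We identify the law of the data, decompose $\mu$ into a visible and a hidden part, and show that the hidden part is useless.

**Step 1: the data looks clean.** Fix a feature. Given the clean values, $\mu\sim\mathcal N(r^2X,r^2)$. So $W$, and hence $\xi$, is standard normal and independent of the clean data.

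Another $k$ clean values would have conditional law $\mathcal N(r^2X\mathbf 1,\ I+r^2\mathbf 1\mathbf 1^\top)$. Their sum would be $\mathcal N(kr^2X,w^2)$. Their deviations from their mean would be independent of the sum and distributed as $(h_i-\bar h)_i$. This is the law that the attack produces. Features and labels are independent, so the first claim follows.

**Step 2: decomposing $\mu$.** Put $W''=\sqrt{1-\rho^2}\,W+\rho W'$. This standard normal is independent of the clean data, of $\xi$ and of $h$. Also $W=-\rho\xi+\sqrt{1-\rho^2}\,W''$. Substitute this into $\mu=r^2X+rW$, and use $\xi=(Y-kr^2X)/w$ and $U=X+Y$. For some constant $c$, we get

$$\mu=cU-b\,(Y-kU/N)+r\sqrt{1-\rho^2}\,W'',\qquad b=r^2+\rho rw/k. \tag{3}$$

By Step 1 the $N$ values are exchangeable, so the three Gaussian terms in (3) are independent. Since $w^2/k=1+\epsilon q$,

$$\operatorname{Cov}(\mu,U)=\frac{n\tau w^2}{k}-\rho rw=\Big(\frac{n\tau w^2}{k}-rw\Big)_+,\qquad \operatorname{Var}U=N(1+n\tau)(1+\epsilon q).$$

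It follows that $\operatorname{Var}(cU)=\operatorname{Cov}(\mu,U)^2/\operatorname{Var}U$ is this feature's contribution to $\tilde m^2$. It vanishes exactly when $q(1+\epsilon q)\le\epsilon(1-q)^2$, that is, when $n\tau\le\epsilon/(1+\epsilon)$. The bound $\tilde m\le m+\epsilon m_0/2$ follows from $\sqrt{1+\epsilon q}\le1+\epsilon/2$ and the triangle inequality.

**Step 3: reduction to a second moment.** Let $Z$ be the shuffled signed data, with mean $\bar Z$, and let $S$ be the set of poisoned positions. By exchangeability, $Z$, $S$ and $W''$ are independent, and $S$ is uniform. The labels are independent of all three. Equation (3) reads $\mu=\nu+R$, where $\nu=(c_jU_j)_j$ is a function of $Z$ with $\mathbb E\|\nu\|^2=\tilde m^2$, and

$$R_j=-b_j\sum_{i\in S}(Z_{ij}-\bar Z_j)+r_j\sqrt{1-\rho_j^2}\,W_j''.$$

The signed test point is $\nu+R+g$. Without $R$, no classifier could have conditional error below $\Phi(-\|\nu\|)$. Let $\chi^2(Z)$ be the $\chi^2$-divergence of the law of $R+g$ given $Z$ from $\mathcal N(0,I)$. Total variation is at most $\sqrt{\chi^2}$, so every defense has expected error at least

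$$\mathbb E\,\Phi(-\|\nu\|)-\sqrt{\mathbb E\chi^2(Z)}. \tag{4}$$

The first term is at least $\Phi(-\tilde m)$, because $u\mapsto\Phi(-\sqrt u)$ is convex.

**Step 4: bounding the second moment.** We may assume that $\delta$ is below a small absolute constant. Integrating the squared likelihood ratio gives the standard identity $1+\mathbb E\chi^2(Z)=\mathbb Ee^{\langle R,R'\rangle}$ (Ingster and Suslina, 2003). Here $R'$ uses the same $Z$ and independent copies of $S$ and $W''$. Let $S'$ be the copy of $S$, and let $H=|S\cap S'|$.

Given $S$ and $S'$, the pairs $(R_j,R'_j)$ are independent centered Gaussians. Both entries have variance $v_j\le\tau_j\le1/4$, and their covariance is $\gamma_j=b_j^2(H-k^2/N)$, with $|\gamma_j|\le v_j$. Using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,

$$\mathbb E\big[e^{R_jR_j'}\mid S,S'\big]=\big((1-\gamma_j-v_j)(1-\gamma_j+v_j)\big)^{-1/2}\le e^{\gamma_j+2\tau_j^2}.$$

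We have $\sum_j\tau_j^2=\sum_j\tau_jq_j(\tau_j+1/n)\le m_0^2(\tau_*+1/n)\le\delta^2$.

Next we bound $\lambda=\sum_jb_j^2$. For each feature, $kr^4\le\tau q$ and $w^2/k\le2$. The choice of $\rho$ gives $\rho^2r^2\le\min(\tau,2n\tau^2/\epsilon)\le4\tau q/\epsilon$. Therefore

$$kb^2\le2kr^4+2\rho^2r^2w^2/k\le18\tau q/\epsilon .$$

Summing gives $k\lambda\le18m_0^2/\epsilon$. In particular, $\lambda\le18\delta^2\le1$ and $k^2\lambda^2/N\le C\delta^2$.

The moment generating function of the hypergeometric variable $H$ is at most that of $\mathrm{Bin}(k,k/N)$ (Hoeffding, 1963, Theorem 4). Hence

$$\mathbb Ee^{\lambda(H-k^2/N)}\le e^{(k^2/N)(e^\lambda-1-\lambda)}\le e^{k^2\lambda^2/N}.$$

So $\mathbb E\chi^2(Z)\le C\delta^2$, and (4) completes the proof. ∎

### Proof of Corollary 1

(a) The attacker samples each clean $x$ from its conditional law given $(\mu,y,\varphi(x))$, runs the attack, and applies $\varphi$ to its output. Any defense for the transformed data is also a defense for the Gaussian data.

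(b) Condition on the trusted examples. Then $\mu=\mu^\circ+\mu'$, where $\mu^\circ$ is the posterior mean and $\mu'$ has independent centered Gaussian coordinates of variances $\tau_j'\le\tau_j$. Subtract $\mu^\circ$ from the untrusted signed points, run the attack for $\tau'$, and add $\mu^\circ$ back.

Now $\nu=0$, and $\delta$ has not increased. Steps 3 and 4 bound the error below by $\mathbb E\Phi(-\|\mu^\circ\|)-C\delta$. The classifier $\operatorname{sign}\langle\mu^\circ,x\rangle$ uses only trusted data and has error at most

$$\mathbb E\,\Phi\big(-\|\mu^\circ\|/\sqrt{1+\tau_*}\big)\le\mathbb E\,\Phi(-\|\mu^\circ\|)+C\tau_*.\qquad∎$$

### Proof of Theorem 3

The attacker draws $k$ fresh examples. Let $Z$ be all $N$ signed points in shuffled order, and let $S$ be the positions of the fresh ones. Then $S$ is uniform and independent of $Z$ and the labels. If $\mathcal A$ fails, the attacker submits the fresh examples unchanged.

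Otherwise, put $\gamma_i=\langle z_i,\mu\rangle$ for $i\notin S$ and $\gamma_i=-\langle z_i,\mu\rangle/\epsilon$ for $i\in S$. The vector $p=Z^\top(ZZ^\top)^{-1}\gamma$ satisfies $Zp=\gamma$, and $\|p\|<\|\mu\|$ on $\mathcal A$. Let

$$\mu'=p+\sqrt{\|\mu\|^2-\|p\|^2}\;u,$$

where $u$ is a uniform unit vector orthogonal to all the $z_i$. Let $Q$ be the reflection that exchanges $\mu$ and $\mu'$, or the identity if they are equal. It fixes every clean point, since $\langle z_i,\mu-\mu'\rangle=0$ for $i\notin S$. The attacker submits the fresh examples with $Q$ applied to their inputs.

By equivariance, the defender's output has the law of $Q\theta$, where $\theta$ is its output on the unreflected data. By Jensen's inequality, its test loss is at least $c(\langle Q\theta,\mu\rangle)=c(\langle\theta,\mu'\rangle)$.

Condition on $Z$, the labels and $\theta$. Each $\gamma_i$ has mean $\big(n/N-k/(N\epsilon)\big)\langle z_i,\mu\rangle=0$, so $\mu'$ has mean zero. A second use of Jensen's inequality shows that the conditional expected loss is at least $c(0)$ on $\mathcal A$. ∎

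## Appendix B. Why is sanitization enough?

### Preliminaries

If $m=0$, a constant classifier suffices, so assume $m>0$. We have $0\le a_j\le q_j\le1$ and $\tau_j+1/n=\tau_j/q_j$. Substitution and Cauchy–Schwarz give

$$\sum_ja_j^2\Big(\tau_j+\frac1n\Big)=m^2=\sum_ja_j\Big(\tau_j-\sqrt{\tfrac\epsilon n}\,r_j\Big),\qquad \sqrt{\tfrac\epsilon n}\sum_ja_jr_j\le\sum_ja_j\tau_j\le mm_0. \tag{5}$$

Let $\bar z$ be the centroid of $\mathcal D_c$. Then $\mathbb E\|a\mu\|^2\le\mathbb E\|a\bar z\|^2=m^2$. Both $\langle a\bar z,\mu\rangle$ and $\|a\bar z\|^2$ are sums of independent products of Gaussians, with variance at most $2\tau_*m^2$. Hence

$$\mathbb E\Big|\langle a\bar z,\mu\rangle-\sum_ja_j\tau_j\Big|\le m\sqrt{2\tau_*},\qquad\mathbb E(\|a\bar z\|-m)_+\le\sqrt{2\tau_*}. \tag{6}$$

We also use Lemma 1 of Laurent and Massart (2000). For $g\sim\mathcal N(0,I)$ and either choice of sign,

$$\Pr\big[\pm(\|g\|_D^2-\|D\|_1)>2\eta_L(D)\big]\le e^{-L}. \tag{7}$$

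**Lemma 1 (From margin to error).** *If $\langle\theta,\mu\rangle\ge m(m-F_1)$ and $\|\theta\|\le m+F_2$ with $F_1,F_2\ge0$, then the classifier with offset $\zeta$ has error at most $\Phi(-m)+F_1+F_2$.*

*Proof.* The error, averaged over $\zeta$, is $\Phi(-\langle\theta,\mu\rangle/\max(\|\theta\|,m))$. If $F_1\le m$, the ratio is at least $m(m-F_1)/(m+F_2)\ge m-F_1-F_2$. Otherwise it is at least $m-F_1$. Finally, $\Phi$ is 1-Lipschitz. ∎

**Lemma 2 (The damage done by one contrast).** *Let $V$ have independent coordinates $V_j\sim\mathcal N(0,b_j^2)$, with $b\ge0$ and $\|b\|_2\le m$. Let $L\ge1$ and $D=\min(b,m/\sqrt L)$. There is $F=F(V)\ge0$ with $\mathbb EF\le C$ such that, for all $\Delta$ and $\sigma>0$ simultaneously,*

$$\|\Delta\|_D^2\le\sigma^2\big(\|D\|_1+64\eta_L(D)\big)\quad\Longrightarrow\quad|\langle\Delta,V\rangle|\le\sigma\big(\|b\|_1+m\sqrt L\,F\big).$$

*Proof.* Drop the coordinates with $b_j=0$. By the AM–GM inequality,

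$$|\langle\Delta,V\rangle|\le\frac{\|\Delta\|_D^2}{2\sigma}+\frac\sigma2\sum_j\frac{V_j^2}{D_j}.$$

For the first term, $\|D\|_1\le\|b\|_1$ and $\eta_L(D)\le2m\sqrt L$. For the second, $b_j^2/D_j\le b_j+b_j^2\sqrt L/m$. So $\sum_jV_j^2/D_j$ has mean at most $\|b\|_1+m\sqrt L$ and standard deviation $\sqrt2\,\|b^2/D\|_2\le2\sqrt2\,m\sqrt L$. Take $F$ to be $65$ plus the absolute deviation of this sum from its mean, in units of $m\sqrt L$. ∎

**Lemma 3 (Large eigenvectors expose poison).** *Let $E$ be symmetric, and let $u$ be a unit eigenvector whose eigenvalue has modulus $\lambda=\|E\|>0$. Suppose that $|v^\top Ev|\le\beta\lambda\|v\|^2$ on a subspace $\mathcal V$. Write $u=v+v'$ with $v\in\mathcal V$ and $v'\perp\mathcal V$. Then $\|v'\|\ge(1-\beta)\|v\|$.*

*Proof.* We have $\lambda\|v\|^2=|v^\top Eu|\le\beta\lambda\|v\|^2+\lambda\|v\|\|v'\|$. ∎

### Proof of Theorem 4 for the group defense

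Put $\omega=\sigma\sqrt L\le2\epsilon\sqrt\ell$. If $m<\omega$, the error is $1/2\le\Phi(-m)+\omega$. So assume $m\ge\omega$.

There are at most $e^{k\ell}$ groups of $k$ clean points. Apply (7), the Gaussian tail bound and a union bound. Except with probability $6e^{k\ell-L}\le3\epsilon$, the set $\mathcal D_c$ is regular, and each of its group contrasts $\Delta'$ also satisfies

$$|\langle\Delta',a\mu\rangle|\le\sqrt2\,\omega\|a\mu\| .$$

We work on this event. The selected set $T$ then has $\|\theta\|\le\|a\bar z\|$.

Choose $n-k$ clean points $T_c\subset T$. Let $\Delta=\bar z_T-\bar z_{T_c}$ and $\Delta'=\bar z-\bar z_{T_c}$. These are group contrasts of the regular sets $T$ and $\mathcal D_c$, and $\bar z_T=\bar z-\Delta'+\Delta$. Consequently,

$$\langle\theta,\mu\rangle=\langle a\bar z,\mu\rangle-\langle\Delta',a\mu\rangle+\langle\Delta,a(\mu-q\bar z)\rangle+\langle\Delta,aq\bar z_T\rangle-\langle\Delta,aq(\Delta-\Delta')\rangle .$$

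The first two terms are already controlled. We bound the absolute values of the other three.

- The vector $a(\mu-q\bar z)$ has independent centered Gaussian coordinates with standard deviations $a_jr_j$. By Lemma 2, the third term is at most $\sigma\sum_ja_jr_j+\omega mF$. Since $\sigma\le(1+\epsilon)\sqrt{\epsilon/n}$, (5) bounds this by $\sqrt{\epsilon/n}\sum_ja_jr_j+\epsilon mm_0+\omega mF$.
- By the slab test, the fourth term is at most $\sqrt2\,\omega\|\theta\|\le\sqrt2\,\omega\|a\bar z\|$.
- Since $aq\le1$, we have $2\eta_L(aq)\le\|aq\|_1+3L$. By the L2 tests, the fifth term is at most $2\sigma^2(2\|aq\|_1+3L)$. Using $q_j/n\le\tau_j$, (5) and $\omega\le m$, this is at most $8\epsilon mm_0+6\omega m$.

By (5), the main terms combine to $m^2$. By (6), Lemma 1 applies with $\mathbb E(F_1+F_2)\le C(\omega+\epsilon m_0+\sqrt{\tau_*})$. ∎

### Proof of Theorem 4 for the Gram filter

**The clean data.** The unit zero-sum vectors in $\mathbb R^n$ have a $1/4$-net of size at most $9^n$. The supremum of a quadratic form's modulus over these vectors is at most twice its maximum on the net. Apply (7) with $L=4n$. Except with probability $4e^{-n}\le4\epsilon$, we get $\|E_D(\mathcal D_c)\|\le16\eta_n(D)$ for both choices of $D$. We work on this event.

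**The deletions.** At any deletion, let $T_c$ and $T_p$ be the clean and poisoned parts of $T$. Note that $|T_c|\ge3n/4\ge k$. Apply Lemma 3 with $\beta=1/4$ to the zero-sum vectors supported on $T_c$. Since $u$ itself sums to zero,

$$\frac9{25}\le\|v'\|^2=\sum_{i\in T_p}u_i^2+\frac{\big(\sum_{i\in T_p}u_i\big)^2}{|T_c|}\le2\sum_{i\in T_p}u_i^2 .$$

So each deletion removes poison with conditional probability at least $1/6$. If $\kappa n$ points are deleted in total, then $\mathbb E\kappa\le6\epsilon$. Except with probability $24\epsilon$, we have $\kappa<1/4$, and the final $T$ passes both tests.

**The margin.** For the final $T$, define $\Delta=\bar z_T-\bar z_{T_c}$ and $\Delta'=\bar z-\bar z_{T_c}$. Their scales are at most $\sigma=(1+2\kappa)\sqrt{\epsilon/n}$ and $\sigma'=\sqrt{2\kappa/n}$. For both choices of $D$,

$$\|\Delta\|_D^2\le\sigma^2\big(\|D\|_1+64\eta_n(D)\big),$$

and the same holds for $\Delta'$ with $\sigma'$. Now

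$$\langle\theta,\mu\rangle=\langle a\bar z,\mu\rangle-\langle\Delta',a\mu\rangle+\langle\Delta,a\mu\rangle .$$

By Cauchy–Schwarz, $|\langle\Delta',a\mu\rangle|\le\sqrt{2\kappa}\,\big(n^{-1}\sum_{i\in\mathcal D_c}\langle g_i,a\mu\rangle^2\big)^{1/2}$. This has expectation at most $\sqrt{12\epsilon}\,m$.

By Lemma 2 with $L=n$, $|\langle\Delta,a\mu\rangle|\le\sigma\sum_ja_j\sqrt{\tau_j}+2\sqrt\epsilon\,mF$. Since $\sqrt{\tau_j}-r_j\le q_j\sqrt{\tau_j}\le\sqrt n\,\tau_j$, (5) gives

$$\sigma\sum_ja_j\sqrt{\tau_j}\le\sqrt{\epsilon/n}\sum_ja_jr_j+2(\kappa+\sqrt\epsilon)\,mm_0 .$$

**The norm.** For $D=a^2$, (5) gives $\|D\|_1\le nm^2$ and $\eta_n(D)\le n(m+1)$. Hence

$$\|\theta\|\le\|a\bar z\|+\|a\Delta\|+\|a\Delta'\|\le\|a\bar z\|+C(\sqrt\epsilon+\sqrt\kappa)(1+m).$$

Combining these bounds with (5), (6) and Lemma 1 proves the claim. ∎

## Appendix C. Where is the critical rate?

We first check the sufficient condition for Assumption H. For a fixed unit vector $v$, the vector $\Sigma^{-1/2}\sum_iv_ig_i$ has independent, uniformly sub-Gaussian coordinates. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

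$$\Big|\,\big\|\textstyle\sum_iv_ig_i\big\|^2-t\,\Big|=O\big(\sqrt{Nt\|\Sigma\|}+N\|\Sigma\|\big)=o(t)$$

except with probability $2e^{-4N}$. A $1/4$-net makes this uniform in $v$. The cross terms satisfy $\mathbb E\sum_in\langle\mu,g_i\rangle^2\le Nn\|\mu\|^2\|\Sigma\|=o(t^2)$.

### Proof of Theorem 5(a)

**The filter.** Put $E(T)=Z_TZ_T^\top/t-I-(s/n)\mathbf 1\mathbf 1^\top$. Starting from all the data, delete points by the eigenvector rule of Section 4.2 until $\|E(T)\|\le\sqrt\eta$ or $T$ is empty.

On the event in Assumption H, $|v^\top E(T)v|\le2\eta\|v\|^2$ for $v$ supported on clean points. By Lemma 3 with $\beta=2\sqrt\eta$, each deletion removes poison with conditional probability at least $1/2-o(1)$. There are at most $N$ deletions. By Azuma's inequality, with probability $1-o(1)$ the clean deletions exceed the poisoned ones by at most $o(n)$.

Suppose that $fn$ clean points and $pn$ poisoned points survive. Then $(f,p)$ is within $o(1)$ of the compact set

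$$\mathcal K=\{(f,p):\ 0\le p\le\epsilon,\ \ 1-\epsilon+p\le f\le1\}.$$

**The surviving centroid.** Let $A=\sqrt{n/t}\,\mu$. Let $X$ and $Y$ be the sums of the surviving clean and poisoned signed points, divided by $\sqrt{nt}$. Assumption H and the stopping rule give, up to $o(1)$,

$$\|A\|^2=s,\quad\langle A,X\rangle=sf,\quad\|X\|^2=f+sf^2,\quad\langle X,Y\rangle=sfp,\quad\|Y\|^2=p+sp^2 .$$

Put $c=s/(1+sf)$. Up to $o(1)$, the vectors $A-cX$ and $Y-cpX$ are orthogonal to $X$ and have squared norms $c$ and $p(1+cp)$. By Cauchy–Schwarz,

$$\langle A,X+Y\rangle\ge sf(1+cp)-\sqrt{cp(1+cp)}-o(1).$$

Squaring and simplifying shows that the main term is positive exactly when $s>p/(f(f+p))$.

On $\mathcal K$, the ratio $u=p/f$ satisfies $u\le\epsilon$ and $f(1-u)\ge1-\epsilon$. The function $u(1-u)/(1+u)$ increases on $[0,\sqrt2-1]$. Therefore

$$\frac p{f(f+p)}=\frac u{f(1+u)}\le\frac{u(1-u)}{(1+u)(1-\epsilon)}\le\frac\epsilon{1+\epsilon}<s .$$

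By compactness, with probability $1-o(1)$ the cosine between $X+Y$ and $\mu$ is at least a constant $c_0=c_0(s,\epsilon)>0$.

**The classifier.** Let $\theta$ be $X+Y$ rescaled to length $2\sqrt{n/(st)}/c_0$, or $0$ if $X+Y=0$. Then $\langle\theta,\mu\rangle$ is always bounded, and it is at least $1$ with probability $1-o(1)$. The test noise $\langle\theta,g\rangle$ has variance $O(n\|\Sigma\|/t)=o(1)$. So the expected error and hinge loss tend to $0$. ∎

### Proof of Theorem 5(b) and (c)

Assumption H gives, with probability $1-o(1)$,

$$\|\mu\|^2=(s+o(1))\,t/n,\qquad \sum_i\langle g_i,\mu\rangle^2=o(t^2/n),\qquad \lambda_{\min}(ZZ^\top)\ge(1-o(1))\,t.$$

It also implies $N<d$. Uniformly in $S$, the left side of the inequality defining $\mathcal A$ is therefore $\|\mu\|^2t\,\big(s(1+1/\epsilon)+o(1)\big)$. If $s<\epsilon/(1+\epsilon)$, then $\Pr(\mathcal A)\to1$, and Theorem 3 gives (b).

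In (c), we have $\tilde m=0$ for large $n$, and $m_0^2=O(d/n)$. So $\delta=O(\sqrt d/n+d/n^{3/2})\to0$, and Theorem 2 applies. ∎

## Appendix D. Why does hiding the training set help?

### Proof of Theorem 6

Let $L=3k\ell$, and write $Y_P=\sum_{i\in P}z_i$. For a set $T$ of $n$ points, define

$$\psi(T)=\frac1{n^2}\max_{P\subset T,\ |P|\le k}\Big(\sqrt{2Ln}\,\|qY_P\|-\langle qY_P,Y_{T\setminus P}\rangle\Big)\ \ge 0 .$$

The defense picks $T$ to minimize

$$J(T)=m_0\big(\|q\bar z_T\|-m_0\big)_++2\psi(T).$$

It uses $\theta=q\bar z_T$, with the offset of Section 4 computed from $m_0$. Both (6) and Lemma 1 hold with $(q,m_0)$ in place of $(a,m)$.

**A good event.** Let $P'\subset\mathcal D_c$ have size at most $k$, and put $T_c=\mathcal D_c\setminus P'$. Let $P$ be either $P'$ or a subset of $\mathcal D_p$. Because the attack is oblivious, $Y_P$ is independent of $\sum_{i\in T_c}g_i$ given $\mu$. Note also that $\|q\|_2\le\sqrt n\,m_0$.

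There are at most $e^{k\ell}$ choices of $P'$, and $2^k+1$ choices of $P$ for each. By Gaussian concentration and a union bound, except with probability $C\epsilon$ all of them satisfy

$$\Big|\Big\langle qY_P,\sum_{T_c}g_i\Big\rangle\Big|\le\sqrt{2Ln}\,\|qY_P\|, \tag{8}$$

$$\Big|\Big\langle q\mu,\sum_{P'}g_i\Big\rangle\Big|\le\sqrt{2Lk}\,\|q\mu\|,\qquad\Big\|q\sum_{P'}g_i\Big\|\le\sqrt{kn}\,m_0+\sqrt{2Lk}. \tag{9}$$

**The clean set has a small score.** Use $Y_{T_c}=|T_c|\mu+\sum_{T_c}g_i$ and $\langle q\mu,\mu\rangle\ge0$. Then (8) and (9) give

$$n^2\psi(\mathcal D_c)\le2\sqrt{2Ln}\,\Big(k\|q\mu\|+\sqrt{kn}\,m_0+\sqrt{2Lk}\Big)+n\sqrt{2Lk}\,\|q\mu\| .$$

Since $m_0\ge1$ and $\epsilon\ell\le1$, we get $\psi(\mathcal D_c)\le C\epsilon\sqrt\ell\,(m_0+\|q\mu\|)$.

**A small score gives a large margin.** Split the selected set $T$ into its clean part $T_c$ and its poisoned part $P$, and let $P'=\mathcal D_c\setminus T_c$. By (8),

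$$|T_c|\,\langle qY_P,\mu\rangle\ge\langle qY_P,Y_{T_c}\rangle-\sqrt{2Ln}\,\|qY_P\|\ge-n^2\psi(T).$$

We have $|T_c|\ge n/2$ and $n\bar z_T=n\bar z-Y_{P'}+Y_P$. Together with (9), this yields

$$\langle\theta,\mu\rangle\ge\langle q\bar z,\mu\rangle-\epsilon\langle q\mu,\mu\rangle-C\epsilon\sqrt\ell\,\|q\mu\|-2\psi(T).$$

Since $J(T)\le J(\mathcal D_c)$, Lemma 1 applies with

$$m_0(F_1+F_2)\le J(\mathcal D_c)+\big|\langle q\bar z,\mu\rangle-m_0^2\big|+\epsilon\langle q\mu,\mu\rangle+C\epsilon\sqrt\ell\,\|q\mu\| .$$

Finally, $\mathbb E\langle q\mu,\mu\rangle=m_0^2$ and $\mathbb E\|q\mu\|\le m_0$. By (6), $\mathbb E(F_1+F_2)\le C(\epsilon\sqrt\ell+\epsilon m_0+\sqrt{\tau_*})$ on the good event, which proves the theorem. ∎
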